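# On the number of branches needed for multi-branch closures to give the mixed-integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Morán proved that unions of $t$ polyhedral sets of max-facet-width at most $l$ yield polyhedral closures. We ask how large $t$ must be for the closure defined by all lattice-free unions of this kind to equal the mixed-integer hull of every rational polyhedron with $n$ integer variables, and whether a large $l$ can compensate for a small $t$. We show that, for every $l$, the smallest such $t$ lies between $2^n-1$ and $3(n+1)^5\binom{2n}{n}$. Split sets suffice for the upper bound: every open convex subset of $\mathbb R^n$ without integer points is covered by $O(n^{9/2}4^n)$ split sets. This improves the bound $n^{O(n)}$ of Dash, Dobbs, Günlük, Nowicki and Świrszcz (2014) to a single exponential. The lower bound extends their exponential lower bound from split sets to any fixed max-facet-width.

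## 1 Introduction

Cook, Kannan and Schrijver [3] showed that the split closure of a rational polyhedron is a polyhedron, and that repeating this operation need not produce the mixed-integer hull. Split cuts have since been strengthened in two ways. Li and Richard [12] remove the union of $t$ split sets at once, which gives *$t$-branch split cuts*. Andersen, Louveaux and Weismantel [1] remove a single lattice-free polyhedron of bounded *max-facet-width*. Dash, Günlük and Morán [7] combined the two ideas. They proved that every family of unions of $t$ sets of max-facet-width at most $l$ defines a polyhedral closure of a rational polyhedron.

Their theorem gives a hierarchy of polyhedral relaxations with two parameters, $t$ and $l$. In this paper we ask where this hierarchy becomes exact, and whether one parameter can be traded for the other.

Earlier work on this question concerns $l=1$. Three split sets suffice when there are two integer variables [5, 6]. For $n$ integer variables, Dash, Dobbs, Günlük, Nowicki and Świrszcz [6] proved that $n^{O(n)}$ split sets suffice and that $3\cdot 2^{n-2}$ can be necessary, with seven necessary for $n=3$. Their upper bound applies the flatness theorem recursively and loses a polynomial factor in each dimension.

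The subspace flatness theorem of Reis and Rothvoss [13] suggests a recursion that loses only a polylogarithmic factor per dimension. An example of Kannan and Lovász [10] shows that a logarithm cannot be removed from that theorem. A singly exponential algorithm for integer programming has recently been announced [9], but we know of no earlier singly exponential bound on the number of split sets.

We prove such a bound. We also prove that no fixed value of $l$, even one that depends on $n$, brings the number of sets below $2^n-1$.

### 1.1 Preliminaries

A subset of $\mathbb R^n$ is *strictly lattice-free* if it contains no integer point. For $(\pi,\beta)\in\mathbb Z^n\times\mathbb Z$, the split set $S(\pi,\beta)$ is $\{x:\beta<\pi^Tx<\beta+1\}$. Following [7], for a positive integer $l$ we let $\mathcal M_l$ consist of the sets
$$M=\{x\in\mathbb R^n: d_i<c_i^Tx<d_i+l,\ i\in I\},\tag{1}$$
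where $I$ is finite, $c_i\in\mathbb Z^n$ and $d_i\in\mathbb Z$. These are the interiors of the rational polyhedra of max-facet-width at most $l$. We regard $M$ as given together with its description and call the vectors $c_i$ its *normals*. It is convenient to allow zero normals and the empty set.

Let $\mathcal L_{t,l}$ be the family of unions of at most $t$ strictly lattice-free members of $\mathcal M_l$. For $P\subseteq\mathbb R^n\times\mathbb R^k$, define
$$P_I=\operatorname{conv}\big(P\cap(\mathbb Z^n\times\mathbb R^k)\big),\qquad 
\operatorname{Cl}(P,\mathcal L_{t,l})=\bigcap_{T\in\mathcal L_{t,l}}\operatorname{conv}\big(P\setminus(T\times\mathbb R^k)\big).$$
The closure always contains $P_I$. For $l=1$ it is the $t$-branch split closure.

Let $\tau(n,l)$ be the smallest positive integer $t$ such that $\operatorname{Cl}(P,\mathcal L_{t,l})=P_I$ for all $k\ge0$ and all rational polyhedra $P\subseteq\mathbb R^n\times\mathbb R^k$. Multiplying the description of a split set by $l$ shows that it belongs to $\mathcal M_l$. Hence $\tau(n,l)\le\tau(n,1)$.

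For a finite set $F$, let $\operatorname{width}(F,\pi)=\max_{y,y'\in F}\pi^T(y-y')$. For $Y\subseteq\mathbb R^n$, let $\rho(Y)$ be the rank of the vectors of monomials $(y^\alpha)_{|\alpha|\le n}$, $y\in Y$. Thus $\rho(Y)\le\binom{2n}{n}$, and $\rho(Y)=0$ only if $Y$ is empty. Throughout,
$$\gamma=\frac{n}{n+1},\qquad s(n)=3(n+1)^5,\qquad H(n)=s(n)\binom{2n}{n}.$$

### 1.2 Summary of results

In Section 3 we show that a set $Y\subseteq\mathbb Q^n$ with strictly lattice-free convex hull is covered by $s(n)\rho(Y)$ split sets. It follows that every rational inequality valid for the mixed-integer hull of a rational polyhedron is an $H(n)$-branch split cut.

In Section 4 we construct, for each $n\ge 2$ and each $l$, a rational polytope for which $2^n-2$ sets from $\mathcal M_l$ are not enough. Together these results give
$$2^n-1\ \le\ \tau(n,l)\ \le\ H(n)\qquad\text{for all } n,l\ge1 .$$
So the hierarchy becomes exact at $t=2^{\Theta(n)}$, uniformly in $l$. We do not determine the base of the exponential. Section 5 treats pure-integer sets and compact convex sets.

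### 1.3 Our proof technique

The upper bound uses induction on $\rho(Y)$ in place of induction on the dimension. We show that removing polynomially many split sets always lowers $\rho(Y)$. The costs of successive steps are therefore added, whereas in a flatness recursion they are multiplied.

A linear dependence among the monomial vectors of $Y$ gives an exponential sum with a zero of order at least $n+1$. By degenerating all these sums simultaneously, we find a subset $F\subseteq Y$ such that the affine lattice generated by $F$ has a point deep inside $\operatorname{conv}(F)$. A transference theorem then supplies an integer direction that has small width on $F$ and is not integral on $F$. We remove the corresponding split sets and continue inside $F$. If the rank never dropped, then after $n$ steps an integer point of $Y$ would remain.

Two ingredients have close precedents. Zakharov [14] considers the lattice generated by a face of a polytope, and uses vectors orthogonal to low-degree polynomials to bound the number of vertices of a polytope that is hollow with respect to these lattices. We need, in addition, to control the depth of the lattice point and to keep this control when points are deleted. Obtaining a lattice point from a singular Laurent polynomial (Lemma 1) is a standard use of vanishing theorems. A related argument based on Hörmander's theorem appears in [9, Section 5.5].

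For the lower bound we take from [6] the idea of placing differently transformed triangles in $2^{n-2}$ planes. We choose a triangle that needs three sets for every $l$. We then add $2^{n-2}-1$ affine subspaces, each of which needs a set of its own.

## 2 Singular exponential sums

For a function $f$ that is holomorphic near a point $x$ of a complex manifold, its *log canonical threshold* is
$$\operatorname{lct}_x(f)=\sup\{\theta\ge0: |f|^{-2\theta}\text{ is integrable near }x\}.$$
It is infinite if $f(x)\ne0$, and we set $\operatorname{lct}_x(0)=0$. It does not change when $f$ is multiplied by a nonvanishing holomorphic function or pulled back by a submersion. If $f$ vanishes to order at least $m$ at $0\in\mathbb C^n$, then $|f(u)|\le C\|u\|^m$ near $0$, and so
$$\operatorname{lct}_0(f)\le n/m.\tag{2}$$

Let $\Lambda$ be a lattice and let $\mathbb T=\operatorname{Hom}(\Lambda,\mathbb C^*)$. A Laurent polynomial is a function on $\mathbb T$ of the form $g(\xi)=\sum_m g_m\xi(m)$, with finitely many exponents $m\in\Lambda$. We write
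$$Z(g)=\{\xi\in\mathbb T:\operatorname{lct}_\xi(g)\le\gamma\}.$$
We use the following three results, in which $\mathcal J(D)$ denotes the multiplier ideal of a $\mathbb Q$-divisor $D$.

**(A) Semicontinuity** [8, Theorem 0.2]. If holomorphic functions $f_k$ converge uniformly to $f$ near $x$, then $\operatorname{lct}_x(f)\le\liminf_k\operatorname{lct}_x(f_k)$.

**(B) General members** [11, Sections 9.2–9.3, in particular Proposition 9.2.28]. For $g\neq0$, the set $Z(g)$ is the zero set of $\mathcal J(\gamma\operatorname{div}g)$, and is thus Zariski closed. Since $\gamma<1$, a general member of a finite-dimensional space $U$ of Laurent polynomials has the same multiplier ideal, with coefficient $\gamma$, as the ideal generated by $U$. In particular, some $g\in U$ satisfies $Z(g)=\bigcap_{g'\in U}Z(g')$.

**(C) Nadel vanishing** [11, Theorem 9.4.8]. Let $X$ be a smooth complex projective variety, $L$ an integral divisor and $D$ an effective $\mathbb Q$-divisor. If $L-D$ is nef and big, then $H^1(X,\mathcal O_X(K_X+L)\otimes\mathcal J(D))=0$.

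The facts about toric varieties in the next proof can be found in [4].

**Lemma 1.** *Let $\Lambda$ have rank $d\ge1$, and let $Q$ be a $d$-dimensional polytope with vertices in $\Lambda$. Suppose that a Laurent polynomial $g$ has all its exponents in $Q$, and that $Z(g)$ is finite and nonempty. Then $\gamma Q+w$ meets $\Lambda$ for every $w\in\Lambda\otimes\mathbb R$.*

*Proof.* Bounded sets contain finitely many lattice points. It is therefore enough to find a lattice point in $R=\lambda Q+w$ when $\lambda>\gamma$ and $w$ are rational.

Let $X$ be a smooth projective toric variety with torus $\mathbb T$ whose fan refines the normal fan of $Q$. Let $v_i$ be the primitive generators of its rays and $D_i$ the corresponding boundary divisors. Put
$$D_Q=-\sum_i\min_{x\in Q}\langle x,v_i\rangle\, D_i,$$
and define $D_R$ in the same way. The divisor $D_Q$ is integral, nef and big, and $D_R$ is numerically equivalent to $\lambda D_Q$. As $Z(g)$ is finite, $g\ne0$. The divisor $G=\operatorname{div}g+D_Q$ is effective because the exponents of $g$ lie in $Q$.

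Take $L=\lceil D_R\rceil$ and $D=\gamma G+(L-D_R)$. Then $D$ is effective, and $L-D$ is numerically equivalent to $(\lambda-\gamma)D_Q$. By (C), every section of $K_X+L$ on the zero scheme of $\mathcal J(D)$ extends to $X$. On the open set $\mathbb T$ we have $D=\gamma\operatorname{div}g$, so by (B) this scheme has an isolated point. Hence $K_X+L$ has a nonzero global section.

Since $K_X=-\sum_iD_i$, this means that some $m\in\Lambda$ satisfies
$$\langle m,v_i\rangle\ \ge\ 1+\Big\lfloor\min_{x\in R}\langle x,v_i\rangle\Big\rfloor\qquad\text{for all } i.$$
The inner facet normals of $R$ are among the $v_i$, so $m\in R$. ∎

For a finite nonempty set $F\subseteq\mathbb Q^n$, let $\Lambda(F)$ be the lattice generated by the differences of its points.

**Definition 2.** *The set $F$ is* fat *if $\gamma\operatorname{conv}(F)+(1-\gamma)x$ meets $F+\Lambda(F)$ for every $x\in\operatorname{conv}(F)$.*

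Fix a finite set $Y\subseteq\mathbb Q^n$. For $h\in\mathbb C^Y$, let
$$f_h(u)=\sum_{y\in Y}h_y\exp(y^Tu),\qquad u\in\mathbb C^n.$$
We call $h$ *singular* if $\operatorname{lct}_0(f_h)\le\gamma$. The singular vectors form a set that is invariant under scaling and, by (A), closed. Every singular vector satisfies $\sum_yh_y=f_h(0)=0$.

Let $a\circ h$ denote the componentwise product. A *weight* for a linear subspace $V\subseteq\mathbb C^Y$ is a nonzero vector $a\in\mathbb C^Y$ such that $a\circ h$ is singular for all $h\in V$.

**Lemma 3.** *Let $a$ be a weight for $V$ whose support $F$ is inclusionwise minimal among the supports of weights for $V$. Then $F$ is fat.*

*Proof.* A single point is fat, so assume $|F|\ge2$. Fix $y_0\in F$ and let $\Lambda=\Lambda(F)$. For $h\in V$ and $\xi\in\mathbb T$, define
$$g_h(\xi)=\sum_{y\in F}a_yh_y\,\xi(y-y_0).$$
Let $a^\xi$ be the vector with entries $a_y\xi(y-y_0)$ on $F$ and zero elsewhere.

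The map that sends $u\in\mathbb C^n$ to the character $m\mapsto\xi(m)\exp(m^Tu)$ is a submersion from $\mathbb C^n$ to $\mathbb T$, and it takes $0$ to $\xi$. It pulls $g_h$ back to $\exp(-y_0^Tu)f_{a^\xi\circ h}(u)$. Therefore
$$Z:=\bigcap_{h\in V}Z(g_h)=\{\xi\in\mathbb T: a^\xi\text{ is a weight for }V\}.$$
In particular, $Z$ contains the identity of $\mathbb T$.

Suppose that $Z$ is infinite. By (B) it is an affine algebraic set, so it is not compact. The vectors $y-y_0$, $y\in F$, generate $\Lambda$. Hence the numbers $|\xi(y-y_0)|$ with $\xi\in Z$ and $y\in F$ cannot be bounded both above and away from zero. The number belonging to $y_0$ is always $1$. So there are $\xi_1,\xi_2,\ldots\in Z$ with
$$\min_{y\in F}|a^{\xi_k}_y|\Big/\max_{y\in F}|a^{\xi_k}_y|\ \longrightarrow\ 0 .$$
A subsequence of $a^{\xi_k}/\|a^{\xi_k}\|$ converges to a unit vector whose support is a proper subset of $F$. This vector is a weight for $V$, because the set of singular vectors is closed. This contradicts the choice of $a$.

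Thus $Z$ is finite and nonempty. By (B), $Z=Z(g_h)$ for some $h\in V$. For $x\in\operatorname{conv}(F)$, Lemma 1 with $Q=\operatorname{conv}(F)-y_0$ and $w=(1-\gamma)(x-y_0)$ gives the required point. ∎

## 3 Covering lattice-free sets by split sets

We first turn fatness into a direction for branching. We use a transference theorem of Banaszczyk [2, Theorem 2.3] in the following form. If $\|\cdot\|$ is a Euclidean norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and $q\notin\mathbb Z^n$, then some nonzero $\pi\in\mathbb Z^n$ satisfies
$$\operatorname{dist}(\pi^Tq,\mathbb Z)\ \ge\ \frac{\|\pi\|_*}{6n}\,\min_{z\in\mathbb Z^n}\|q-z\|.\tag{3}$$
Let $W=6n^2(n+1)$.

**Lemma 4.** *Let $F\subseteq\mathbb Q^n$ be fat, and let $\operatorname{conv}(F)$ be strictly lattice-free. Then there is a vector $\pi\in\mathbb Z^n$ such that $\operatorname{width}(F,\pi)\le W$ and $\pi^Ty\notin\mathbb Z$ for some $y\in F$.*

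*Proof.* By John's theorem there are a point $x$ and a possibly lower-dimensional ellipsoid $E$, centered at the origin, with
$$x+E\subseteq\operatorname{conv}(F)\subseteq x+nE .$$
Choose $q\in F+\Lambda(F)$ in $\gamma\operatorname{conv}(F)+(1-\gamma)x$. Then $q+E/(n+1)$ lies in $\operatorname{conv}(F)$, so it is strictly lattice-free. By compactness, $q+E'/(n+1)$ is strictly lattice-free for some full-dimensional ellipsoid $E'\supseteq E$ centered at the origin.

Apply (3) to the norm with unit ball $E'/(n+1)$. The resulting $\pi$ satisfies $\pi^Tq\notin\mathbb Z$ and $\|\pi\|_*\le3n$. Hence $\max_{e\in E}\pi^Te\le3n(n+1)$, which gives $\operatorname{width}(F,\pi)\le W$. As $q$ is an integer combination of points of $F$, the vector $\pi$ cannot be integral on all of $F$. ∎

The next lemma is the inductive step.

**Lemma 5.** *Let $Y\subseteq\mathbb Q^n$ be finite and nonempty, and let $\operatorname{conv}(Y)$ be strictly lattice-free. Then there is a union $T$ of at most $s(n)$ split sets such that $\rho(Y\setminus T)<\rho(Y)$.*

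*Proof.* Suppose not. For $T\subseteq\mathbb R^n$, let
$$V(T)=\Big\{h\in\mathbb C^Y:\ \sum_{y\in Y}h_yy^\alpha=0\text{ for }|\alpha|\le n,\quad h_y=0\text{ for }y\in Y\cap T\Big\}.$$

*Claim. Let $T\subseteq T'$, where $T'$ is a union of at most $s(n)$ split sets. If $a$ is a weight for $V(T)$ whose support $F$ is disjoint from $T$, then $F\not\subseteq T'$.*

Assume $F\subseteq T'$ and pick $y\in F$. Since $\rho(Y\setminus T')=\rho(Y)$, the monomial vector of $y$ is a linear combination of those of $Y\setminus T'$. This gives $h\in V(\emptyset)$ with $h_y=1$ that vanishes at all other points of $Y\cap T'$. As $y\notin T$, we have $h\in V(T)$. But the entries of $a\circ h$ sum to $a_y\neq0$, so $a\circ h$ is not singular. This proves the claim.

For $j=0,\dots,n$ we now construct

- linearly independent vectors $\pi_1,\dots,\pi_j\in\mathbb Z^n$ and a basis $b_1,\dots,b_j$ of the lattice $\mathbb Z^n\cap\operatorname{span}(\pi_1,\dots,\pi_j)$,
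- a union $T_j$ of at most $\sum_{i=1}^j(iW+2)$ split sets, and
- a weight for $V(T_j)$ whose support $F_j$ is disjoint from $T_j$,

such that
$$\operatorname{width}(F_j,\pi_i)\le W\quad\text{and}\quad b_i^Ty\in\mathbb Z\qquad\text{for all } i\le j,\ y\in F_j.\tag{4}$$
Note that $\sum_{i=1}^n(iW+2)=3n^3(n+1)^2+2n\le s(n)$.

For $j=0$ take $T_0=\emptyset$. If $h\in V(\emptyset)$, then all derivatives of $f_h$ of order at most $n$ vanish at $0$. By (2), $h$ is singular. So the all-ones vector is a weight, and we take $F_0=Y$.

Suppose the construction has reached $j<n$. Choose a weight $a$ for $V(T_j)$ with minimal support $F\subseteq F_j$. Lemmas 3 and 4 give $\pi_{j+1}\in\mathbb Z^n$ that has width at most $W$ on $F$ and is not integral on $F$. By (4), every integer vector in $\operatorname{span}(\pi_1,\dots,\pi_j)$ is integral on $F$. Hence $\pi_{j+1}$ lies outside this span.

Extend $b_1,\dots,b_j$ to a basis of $\mathbb Z^n\cap\operatorname{span}(\pi_1,\dots,\pi_{j+1})$ by a vector $b_{j+1}=\sum_{i\le j+1}\lambda_i\pi_i$. Here $1/\lambda_{j+1}$ is an integer. After subtracting integer multiples of $\pi_1,\dots,\pi_j$, we may assume that $|\lambda_i|\le1$ for all $i$. Then $\operatorname{width}(F,b_{j+1})\le(j+1)W$.

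Form $T_{j+1}$ by adding to $T_j$ all split sets $S(b_{j+1},\beta)$ that meet $F$. There are at most $(j+1)W+2$ of them. The set $F_{j+1}=F\setminus T_{j+1}$ satisfies (4), and it is nonempty by the claim. Let $a'$ agree with $a$ on $F_{j+1}$ and vanish elsewhere. For $h\in V(T_{j+1})\subseteq V(T_j)$ we have $a'\circ h=a\circ h$, which is singular. So $a'$ is a weight for $V(T_{j+1})$, and the step is complete.

For $j=n$, the vectors $b_1,\dots,b_n$ form a basis of $\mathbb Z^n$. By (4), the nonempty set $F_n\subseteq Y$ consists of integer points, a contradiction. ∎

To pass to infinite sets we use a compactness property, which is needed again in Section 4.

**Lemma 6.** *Let $\mathcal N$ be a nonempty subfamily of $\mathcal M_l$, and let $Y\subseteq\mathbb Q^n$. If every finite subset of $Y$ is covered by $t$ members of $\mathcal N$, then so is $Y$.*

*Proof.* Call a set *small* if it lies in a single member of $\mathcal N$. By compactness of $\{1,\dots,t\}^Y$, we can partition $Y$ into $t$ classes so that every finite subset of each class is small. We show that each nonempty class $Y'$ is small.

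Choose a finite set $Y_0\subseteq Y'$ with the same affine hull as $Y'$. If a set of the form (1) contains $Y_0$, then each function $c_i^Tx-d_i$ takes values in $(0,l)$ on $Y_0$. These values have a common denominator that depends only on $Y_0$. Thus there are finitely many possible restrictions of such a function to $\operatorname{aff}(Y_0)$.

It follows that the members $M\in\mathcal N$ containing $Y_0$ have finitely many distinct traces $M\cap Y'$. If each trace missed a point of $Y'$, then adding these points to $Y_0$ would give a finite subset of $Y'$ that is not small. ∎

We can now prove the main result of this section.

**Theorem 1.** *(a) If $Y\subseteq\mathbb Q^n$ has a strictly lattice-free convex hull, then $Y$ is covered by $s(n)\rho(Y)$ split sets.*

*(b) Let $L\subseteq\mathbb R^n$ be convex and strictly lattice-free. If $L$ is open, or compact, or defined by finitely many rational linear inequalities (strict or not), then $L$ is covered by $H(n)$ split sets.*

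*(c) If $P\subseteq\mathbb R^n\times\mathbb R^k$ is a rational polyhedron, then every rational inequality valid for $P_I$ is valid for $P\setminus(T\times\mathbb R^k)$ for some union $T$ of $H(n)$ split sets.*

*Proof.* (a) For finite $Y$, apply Lemma 5 at most $\rho(Y)$ times. The general case follows from Lemma 6.

(b) A compact $L$ has a strictly lattice-free open convex neighborhood, so we consider the other two cases. By (a), a union $T$ of $H(n)$ split sets covers $L\cap\mathbb Q^n$. The complement of $T$ is a finite union of rational polyhedra. If one of them met $L$, the intersection would contain a rational point. Hence $L\subseteq T$.

(c) Let $c^Tz\le\delta$ be the inequality, and let $L$ be the projection of $\{z\in P:c^Tz>\delta\}$ onto $\mathbb R^n$. The set $L$ is strictly lattice-free. By Fourier–Motzkin elimination it is defined by finitely many rational inequalities, so (b) applies. ∎

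## 4 A lower bound for bounded max-facet-width polyhedra

We construct a configuration of triangles and affine subspaces whose convex hull is strictly lattice-free. Each triangle requires three sets and each subspace requires one. Congruence conditions prevent any set from being counted twice.

### 4.1 A triangle that requires three sets

For $x\in\mathbb R^2$ write $x_3=1-x_1-x_2$. Fix a transcendental number $\alpha\in(0,1)$ and let
$$\Delta=\{x\in\mathbb R^2:\ x_1+\alpha x_2>0,\ \ x_2+\alpha x_3>0,\ \ x_3+\alpha x_1>0\}.$$
In the coordinates $(x_1,x_2,x_3)$, the vertices of this triangle are the cyclic shifts of $(\alpha^2,-\alpha,1)/(1-\alpha+\alpha^2)$. So no vertex lies on a rational line. Each edge contains one of the three unit vectors.

The triangle is strictly lattice-free. An integer point with no negative coordinate is a unit vector and lies on the boundary. If an integer point of $\Delta$ had, say, $x_1<0$, then the first inequality would give $x_2\ge1-x_1$. Then $x_3\le0$, and the third inequality would fail.

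**Lemma 7.** *For all $t$ and $l$ there is a finite set $N\subseteq\mathbb Z^2\setminus\{0\}$ with the following property. In every cover of $\Delta$ by at most $t$ strictly lattice-free sets of the form (1), at least three of the sets have all their normals in $N\cup\{0\}$ and some normal in $N$.*

*Proof.* Call a set *$k$-bounded* if it meets $\Delta$ and all its normals have length at most $k$. There are finitely many such sets for each $k$, and each strictly lattice-free one has a nonzero normal. It therefore suffices to find $k$ such that every cover has three $k$-bounded members.

Suppose that for every $k$ there is a cover $M^k_1,\dots,M^k_t$, padded with empty sets, that has at most two $k$-bounded members. Pass to a subsequence along which each index $j$ is of one of three types:

1. $M_j^k$ always misses $\Delta$;
2. the length of the longest normal of $M^k_j$ tends to infinity;
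3. $M^k_j$ is a fixed set that meets $\Delta$, and its normals stay bounded.

At most two indices are of the third type. For the other indices, the area of $M^k_j\cap\Delta$ tends to zero, since a set with normal $c\ne0$ lies in a strip of Euclidean width $l/\|c\|$. So at most two fixed sets cover $\Delta$ up to measure zero, and their closures cover the closure of $\Delta$.

The boundaries of these sets lie on rational lines. Hence the vertices of $\Delta$ belong to the sets themselves. One of the sets contains two vertices, and therefore contains the integer point on the edge between them. This is a contradiction. ∎

### 4.2 An arrangement of affine subspaces

For an affine subspace $B$, let $\operatorname{dir}(B)=B-B$.

**Lemma 8.** *Let $n\ge2$ and $m\ge1$ be integers. There are $2^{n-2}-1$ rational affine subspaces of $\mathbb R^n$ of positive dimension, called* flats*, and $2^{n-2}$ injective maps*
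$$\varphi_j:\mathbb R^2\to\mathbb R^n,\qquad \varphi_j(x)=z_j+x_1u_j+x_2v_j,\qquad z_j,u_j,v_j\in\mathbb Z^n,$$
*whose images are called* planes*, with the following properties.*

*(i) The flats and planes are pairwise disjoint, and the planes affinely span $\mathbb R^n$.*

*(ii) If a convex combination, with positive coefficients, of points of the flats and planes is integral, then all these points lie in one plane $\varphi_j(\mathbb R^2)$, and the combination lies in $\varphi_j(\mathbb Z^2)$.*

*(iii) We have $u_j\equiv e_{n-1}$ and $v_j\equiv e_n \pmod m$. For each flat $B$, the space $\operatorname{dir}(B)$ contains integer vectors congruent to $e_{n-1}$ and to $e_n$ modulo $m$.*

*(iv) Each flat $B$ contains a point $b_B/p_B$ with $b_B\in\mathbb Z^n$, where the $p_B$ are distinct primes not dividing $m$.*

*(v) Any two distinct flats can be named $B$ and $B'$ so that $B+\operatorname{dir}(B')$ contains an integer point.*

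*Proof.* For $n=2$, take no flats and let $\varphi_1$ be the identity.

To pass from $n$ to $n+1$, take an arrangement $\mathcal A^0$ for $(n,m)$, and let $q$ be the product of its primes. Then take an arrangement $\mathcal A^1$ for $(n,mq)$.

By (i) and (ii), a flat contains no integer point. So $b_B\not\equiv0\pmod{p_B}$, and $b_B$ is the last column of some matrix in $SL_n(\mathbb Z/p_B\mathbb Z)$. The map $SL_n(\mathbb Z)\to SL_n(\mathbb Z/mq\mathbb Z)$ is surjective. By the Chinese remainder theorem there is thus a matrix $U\in SL_n(\mathbb Z)$ with
$$U\equiv I\pmod m,\qquad Ue_n\equiv b_B\pmod{p_B}\quad\text{for every flat }B\text{ of }\mathcal A^0 .$$

The new arrangement consists of $\{0\}\times\mathcal A^0$, of $\{1\}\times U\mathcal A^1$, and of one more flat $\{1/p\}\times\mathbb R^n$. Here $p$ is an unused prime that does not divide $m$. The counts and properties (i), (iii) and (iv) follow directly.

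For (ii), the first coordinate of an integral convex combination is $0$ or $1$. All points in the combination must then have this same first coordinate, and the induction hypothesis applies.

Property (v) is inherited by two flats from the same copy. If one of the two flats is the new one, name it $B'$. Finally, let $B$ be a flat of $\mathcal A^0$ and $B'$ a flat of $\mathcal A^1$. Choose an integer vector $w\in\operatorname{dir}(B')$ with $w\equiv e_n\pmod{mq}$. Then $(b_B-Uw)/p_B$ is an integer point of $B+U\operatorname{dir}(B')$. ∎

### 4.3 Main result

**Proposition 9.** *Let $n\ge2$, $l\ge1$ and $t=2^n-2$. There are finite sets $Y\subseteq\mathbb Q^n$ and $A\subseteq\mathbb Z^n$ such that*

*(a) no member of $\mathcal L_{t,l}$ contains $Y$;*

*(b) $A$ affinely spans $\mathbb R^n$, and no convex combination of $Y\cup A$ with a positive coefficient on a point of $Y$ is integral.*

*Proof.* Take $N$ from Lemma 7, and let $G=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. This matrix has no rational eigenvector, so $\|G^kc\|\to\infty$ for every nonzero $c\in\mathbb Z^2$. Choose $k_0$ such that $G^kN\cap N=\emptyset$ for all $k\ge k_0$. Put
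$$G_j=G^{jk_0},\qquad N_j=G_j^{-1}N,\qquad j=1,\dots,2^{n-2}.$$
The sets $N_j$ are pairwise disjoint. Choose $m$ so large that distinct elements of $\{0\}\cup\bigcup_jN_j$ are incongruent modulo $m$.

Take the arrangement of Lemma 8 for $(n,m)$, and let $\Delta_j=\varphi_j(G_j\Delta)$. Let $C$ be the union of the flats and the triangles $\Delta_j$. Consider a cover of $C$ by at most $t$ strictly lattice-free sets of the form (1). For a normal $c$, let $\bar c$ be the pair of its last two coordinates.

Finitely many strips cannot cover an affine space of positive dimension. So for each flat $B$, some set $M_B$ of the cover meets $B$ and has all its normals orthogonal to $\operatorname{dir}(B)$. This set contains $B$ and is invariant under translation by $\operatorname{dir}(B)$. By (v), distinct flats receive distinct sets. By (iii), every normal of $M_B$ satisfies $\bar c\equiv0\pmod m$.

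Next fix $j$, and pull the cover back by the map $x\mapsto\varphi_j(G_jx)$. We obtain a cover of $\Delta$ by strictly lattice-free sets of the form (1), in which a normal $c$ becomes $G_j(c^Tu_j,c^Tv_j)^T$. By Lemma 7 and (iii), three sets of the original cover have the following property modulo $m$: every $\bar c$ lies in $N_j\cup\{0\}$, and some $\bar c$ lies in $N_j$.

By the choice of $m$, no set has this property for two values of $j$, and no set $M_B$ has it for any $j$. The cover therefore has at least
$$3\cdot2^{n-2}+(2^{n-2}-1)=2^n-1$$
members, a contradiction.

So every $T\in\mathcal L_{t,l}$ misses a point of $C$. It even misses a rational point of $C$, because the complement of $T$ is a finite union of rational polyhedra and each piece of $C$ is open in a rational affine subspace. Lemma 6 now gives a finite set $Y\subseteq C\cap\mathbb Q^n$ satisfying (a).

Let $A$ consist of the images, under all the maps $x\mapsto\varphi_j(G_jx)$, of the three integer points on the edges of $\Delta$. By (i), $A$ affinely spans $\mathbb R^n$. By (i) and (ii), an integral combination as in (b) would lie in $\Delta_j\cap\varphi_j(\mathbb Z^2)$ for some $j$. This set is empty. ∎

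**Theorem 2.** *For all positive integers $n$ and $l$,*
$$2^n-1\ \le\ \tau(n,l)\ \le\ 3(n+1)^5\binom{2n}{n}.$$
*For $n\ge2$, the lower bound holds already for rational polytopes with one continuous variable.*

*Proof.* By Meyer's theorem, the mixed-integer hull of a rational polyhedron is a rational polyhedron. The upper bound follows by applying Theorem 1(c) to each of its defining inequalities.

The lower bound is trivial for $n=1$. Let $n\ge2$ and $t=2^n-2$, and take $Y$ and $A$ from Proposition 9. In the manner of [3, 6], define
$$P=\operatorname{conv}\big((Y\times\{1\})\cup(A\times\{0\})\big)\subseteq\mathbb R^n\times\mathbb R.\tag{5}$$
By (b), $P_I=\operatorname{conv}(A)\times\{0\}$.

Let $z$ be an interior point of $\operatorname{conv}(A)$. Choose $\varepsilon\in(0,1)$ so small that $(z-\varepsilon y)/(1-\varepsilon)\in\operatorname{conv}(A)$ for all $y\in Y$. For every $T\in\mathcal L_{t,l}$, the set $P\setminus(T\times\mathbb R)$ contains $A\times\{0\}$. By (a), it also contains a point $(y,1)$ with $y\in Y$. Its convex hull therefore contains $(z,\varepsilon)$. This point lies in $\operatorname{Cl}(P,\mathcal L_{t,l})$ but not in $P_I$. ∎

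## 5 Concluding remarks

### 5.1 Pure-integer sets

The exponential threshold does not depend on the presence of continuous variables. Declare all $n+1$ variables of the polytope (5) integer. Its integer hull is still $\operatorname{conv}(A)\times\{0\}$. A strictly lattice-free set of the form (1) in $\mathbb R^{n+1}$ meets the hyperplane $x_{n+1}=1$ in a set of the same kind. So the proof of Theorem 2 applies unchanged.

**Corollary 10.** *Let $n\ge3$ and $l\ge1$. The smallest $t$ such that $\operatorname{Cl}(P,\mathcal L_{t,l})=\operatorname{conv}(P\cap\mathbb Z^n)$ for all rational polytopes $P\subseteq\mathbb R^n$ lies between $2^{n-1}-1$ and $H(n)$.*

### 5.2 Compact convex sets

For compact sets, the upper bound needs neither rationality nor polyhedrality.

**Corollary 11.** *If $P\subseteq\mathbb R^n\times\mathbb R^k$ is compact and convex, then its $H(n)$-branch split closure equals $P_I$.*

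*Proof.* The set $P_I$ is compact, so a point $z\notin P_I$ lies in a closed half-space $D$ disjoint from $P_I$. The projection of $P\cap D$ onto $\mathbb R^n$ is compact, convex and strictly lattice-free. By Theorem 1(b) it is covered by a union $T$ of $H(n)$ split sets. Then $\operatorname{conv}(P\setminus(T\times\mathbb R^k))$ is disjoint from $D$ and does not contain $z$. ∎

The lower bound in Theorem 2 is attained for $n=2$, by the result on three split sets quoted in the introduction. It remains open whether $\tau(n,l)=2^{n+o(n)}$, and whether $\tau(n,l)$ depends on $l$ at all.
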